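\documentclass[journal,11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Jn}{\mathcal{J}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\h}{\bm{h}}
\newcommand{\hh}{\hat{\bm{h}}}
\newcommand{\hu}{\underline{\bm{h}}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\G}{\bm{G}}
\newcommand{\C}{\bm{C}}
\newcommand{\J}{\bm{J}}
\newcommand{\ball}{B_{\ell_1}[\bm{w}_n,\rho]}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Convergence Proof for Sparsity-Aware Adaptive Learning in Diffusion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Chouvardas, Slavakis, Kopsinis and Theodoridis for their sparsity-aware diffusion algorithm. One inequality, obtained by expanding a square twice, leads to monotonicity, asymptotic optimality, asymptotic consensus and strong convergence, each in a few lines. No loss functions, subgradients or quoted convergence results are used. The original statement needs two corrections. The extrapolation parameter must be computed in the metric of the projections, and time-varying combination weights must mix uniformly in time, which fixed weights always do. Both corrections are shown to be necessary. In particular, the proof covers every sequence of combination matrices for which the theorem is true.
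\end{abstract}

\section{Introduction}
Set-theoretic adaptive algorithms turn each measurement into a convex set and move the estimate towards the most recent sets. When the unknown vector is sparse, a further projection onto a weighted $\ell_1$ ball speeds up learning \cite{kopsinis}. Chouvardas, Slavakis, Kopsinis and Theodoridis \cite{source} carried this method to diffusion networks, with projections in a variable metric. Their main result, \cite[Theorem 1]{source}, asserts monotonicity, asymptotic optimality, asymptotic consensus and strong convergence.\footnote{Statements about \cite{source} refer to the arXiv text. The journal version is \cite{journal}; no claim is made here about its wording.}

Two lines of analysis are available for algorithms of this kind.
\begin{itemize}
\item The first is based on the Adaptive Projected Subgradient Method (APSM) \cite{yamada,cavalcante}, and it is the one followed in \cite{source}. There, the recursion is rewritten as a subgradient step for a weighted sum of distance functions, and an inequality for subgradient projections is quoted. Four further steps are referred to \cite{kopsinis}, consensus to \cite[Lemma 2]{cavalcante}, and convergence to \cite[Lemma 1]{yamada}. The later analysis of a related scheme in \cite{shin} also rests on the APSM theory.
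\item The second is the theory of constrained consensus. Its tools include convergence rates for transition matrices \cite{nop}, absolute probability sequences \cite{nedicliu}, paracontractions \cite{fullmer} and recurrent averaging inequalities \cite{rai}. Its projection results assign a fixed set or operator to each node, whereas here the sets change at every step and the step size may be unbounded.
\end{itemize}

The proof presented here works directly on the recursion and takes about one page. A single inequality shows that the local corrections tend to zero, which gives monotonicity and optimality. Consensus then follows by comparing the diameter of the estimates at two times a fixed distance apart. Convergence follows because two distinct cluster points would confine the feasible set to a hyperplane.

The individual ideas are classical. The estimate for an extrapolated parallel projection goes back to Pierra \cite{pierra} and Combettes \cite{combettes}. Summing the squared errors over the nodes is the device of Nedi\'c, Ozdaglar and Parrilo \cite[Lemma 3]{nop}, whose argument is the closest to ours. The contraction of the diameter comes from Markov chain theory \cite{seneta}, and the tolerance of consensus to vanishing disturbances is known \cite{shi,rai}. The hyperplane argument is standard for Fej\'er monotone sequences \cite[Ch.~5]{bc}. The contribution of this paper is to show that these steps alone prove the whole theorem, and to determine exactly what the theorem requires of the network.

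Section \ref{sec:problem} fixes the notation and Section \ref{sec:network} describes the network. The algorithm and the results are stated in Section \ref{sec:algorithm}. Section \ref{sec:examples} gives three small examples that explain the hypotheses. Appendices \ref{app:convex} and \ref{app:main} contain the complete proof of the main theorem. Appendices \ref{app:unbalanced} and \ref{app:sharp}, on which that proof does not depend, treat an extension and the necessity of the hypotheses.

\section{Problem Formulation}\label{sec:problem}
For a symmetric positive definite $m\times m$ matrix $\G$, put $\langle\bm{x},\bm{y}\rangle_{\G}:=\bm{x}^T\G\bm{y}$. The associated norm is $\Vert\cdot\Vert_{\G}$, and $P^{(\G)}_{S}$ is the nearest point map, in this norm, onto a nonempty closed convex set $S$. The Euclidean norm and the matrix $2$-norm are written $\Vert\cdot\Vert$, the Euclidean distance to $S$ is $\mathrm{d}(\cdot,S)$, and $\bm{1}$ is the vector of ones.

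At time $n\geq0$, node $k\in\N:=\{1,\ldots,K\}$ receives a regressor $\bm{u}_{k,n}\in\R^m$ and a noisy observation $d_{k,n}$ of $\bm{u}_{k,n}^T\h^*$, where $\h^*$ is the unknown sparse vector. The analysis is deterministic, so these data may be arbitrary. The measurements and the sparsity are expressed by the hyperslabs and the weighted $\ell_1$ balls
\[
S_{k,n}:=\{\h:|d_{k,n}-\bm{u}_{k,n}^T\h|\leq\epsilon_k\},\qquad
\ball:=\Big\{\h:\sum_{i=1}^m w_i^{(n)}|h_i|\leq\rho\Big\},
\]
with $\epsilon_k\geq0$ and $w_i^{(n)},\rho>0$. At time $n$ all nodes project in the metric of a positive definite matrix $\G_n$. In \cite{source}, the metric and the weights are built from an available estimate $\h$ by
\begin{equation}\label{eq:rules}
\G_n^{-1}=\mathrm{diag}\Big(\frac{1-\alpha}{m}+\alpha\frac{|h_i|}{\Vert\h\Vert_1}\Big)_{i=1}^m,\qquad
w_i^{(n)}=\frac{1}{|h_i|+\tilde\epsilon_n},
\end{equation}
where $\alpha\in[0,1)$ and $\tilde\epsilon_n>0$. Our proof does not use \eqref{eq:rules}, but all our counterexamples obey it.

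\section{Adaptive Distributed Learning}\label{sec:network}
The nodes form a connected undirected graph, and the neighbourhood $\N_k$ of node $k$ includes $k$. The combination matrix $\C_n=[c_{k,l}(n)]$ has rows that sum to one, with $c_{k,l}(n)>0$ for $l\in\N_k$ and $c_{k,l}(n)=0$ otherwise. The consensus subspace $\mathcal{O}\subset\R^{Km}$ consists of the vectors $[\h^T,\ldots,\h^T]^T$. We write
\[
\J:=\tfrac1K\bm{1}\bm{1}^T,\qquad \C_{n,T}:=\C_{n+T-1}\cdots\C_{n+1}\C_n .
\]

The analysis in \cite[Section IV]{source} takes two properties as given, which in this notation read $\Vert\C_n\Vert=1$ and $\Vert\C_n-\J\Vert<1$. The first holds exactly when the columns of $\C_n$ also sum to one (see Appendix \ref{app:sharp}); we then call $\C_n$ \emph{balanced}. The second is too weak to give consensus unless it has some uniformity in $n$. We call the sequence $(\C_n)$ \emph{uniformly mixing} if there are $T\geq1$ and $\gamma\in(0,1)$ such that, for all large $n$, every entry of $\C_{n,T}$ is at least $\gamma$.

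\textbf{Claim 1:} The sequence $(\C_n)$ is uniformly mixing in each of the following cases.
\begin{enumerate}[(i)]
\item The nonzero weights are bounded below by some $\eta\in(0,1)$. This includes every time-invariant rule, and so the Metropolis and uniform rules of \cite{source}.
\item The matrices are balanced, and $\limsup_n\Vert\C_{n,T}-\J\Vert<1$ for some $T\geq1$.
\end{enumerate}

\textbf{Proof:} In case (i), any two nodes are joined by a walk of exactly $K$ steps, loops being allowed, so the entries of $\C_{n,K}$ are at least $\eta^K$. In case (ii), $\C_n\J=\J\C_n=\J$, so $\C_{n,pT}-\J$ is the product of the $p$ matrices $\C_{n+iT,T}-\J$, $0\leq i<p$. For a suitable $p$ and all large $n$ its norm is at most $1/(2K)$. The entries of $\C_{n,pT}$ are then at least $1/(2K)$.\done

\section{The Algorithmic Scheme and Its Convergence}\label{sec:algorithm}
Fix $q\geq1$ and let $\Jn:=\{\max\{0,n-q+1\},\ldots,n\}$. Node $k$ uses weights $\omega_{k,j}\geq0$, which may also depend on $n$, with $\sum_{j\in\Jn}\omega_{k,j}=1$.

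\textbf{Algorithm \cite{source}:} Starting from any $\h_{k,0}\in\R^m$, node $k$ does the following at time $n$.
\begin{enumerate}[1)]
\item It combines the estimates of its neighbours into $\ph_{k,n}:=\sum_l c_{k,l}(n)\h_{l,n}$.
\item It computes the displacements $\bm{r}_{k,n,j}:=P^{(\G_n)}_{S_{k,j}}(\ph_{k,n})-\ph_{k,n}$ for $j\in\Jn$, their average $\bm{r}_{k,n}:=\sum_{j\in\Jn}\omega_{k,j}\bm{r}_{k,n,j}$, and the extrapolation parameter
\begin{equation}\label{eq:M}
\M_{k,n}:=\frac{\sum_{j\in\Jn}\omega_{k,j}\Vert\bm{r}_{k,n,j}\Vert_{\G_n}^2}{\Vert\bm{r}_{k,n}\Vert_{\G_n}^2}
\ \text{ if }\bm{r}_{k,n}\neq\bm{0},\qquad \M_{k,n}:=1\ \text{ otherwise}.
\end{equation}
\item It chooses $\mu_{k,n}\in(0,2\M_{k,n})$ and sets
\begin{equation}\label{eq:update}
\h_{k,n+1}:=P^{(\G_n)}_{\ball}\big(\ph_{k,n}+\mu_{k,n}\bm{r}_{k,n}\big).
\end{equation}
\end{enumerate}

\textbf{Assumptions.}
\begin{enumerate}[(a)]
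\item For some $n_0$, the set $\Omega:=\bigcap_{n\geq n_0}\big(\ball\cap\bigcap_{k\in\N}\bigcap_{j\in\Jn}S_{k,j}\big)$ is nonempty.
\item For some $n_1$, we have $\G_n=\G$ whenever $n\geq n_1$.
\item For some $\varepsilon_1>0$, all the ratios $\lambda_{k,n}:=\mu_{k,n}/\M_{k,n}$ lie in $[\varepsilon_1,2-\varepsilon_1]$.
\item For each $k$, the weights $\omega_{k,j}$ have a positive lower bound $\tilde\omega_k$.
\item The set $\Omega$ has an interior point.
\item The sequence $(\C_n)$ is uniformly mixing.
\end{enumerate}
Assumptions (a)--(e) are those of \cite{source}. There, (e) is phrased as the existence of an interior point of $\mathfrak{C}:=\Omega^K\cap\mathcal{O}$ relative to $\mathcal{O}$. This is the same condition, since $\h\mapsto[\h^T,\ldots,\h^T]^T$ identifies $\R^m$ with $\mathcal{O}$ and $\Omega$ with $\mathfrak{C}$. Put $z_0:=\max\{n_0,n_1\}$, $\hu_n:=[\h_{1,n}^T,\ldots,\h_{K,n}^T]^T$ and $\underline{\G}:=\mathrm{diag}\{\G,\ldots,\G\}$.

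\textbf{Theorem 1:} Let the matrices $\C_n$ be balanced, and let (a), (b), (c) hold.
\begin{enumerate}[(1)]
\item \textbf{Monotonicity.} $\Vert\hu_{n+1}-\underline{\hh}\Vert_{\underline{\G}}\leq\Vert\hu_n-\underline{\hh}\Vert_{\underline{\G}}$ for all $n\geq z_0$ and all $\underline{\hh}\in\mathfrak{C}$.
\item \textbf{Asymptotic Optimality.} Under (d), $\max_{j\in\Jn}\mathrm{d}(\h_{k,n+1},S_{k,j})\to0$ for all $k\in\N$.
\item \textbf{Asymptotic Consensus.} Under (f), $\Vert\h_{k,n}-\h_{l,n}\Vert\to0$ for all $k,l\in\N$.
\item \textbf{Strong Convergence.} Under (e) and (f), $\hu_n$ converges to a point of $\mathcal{O}$.
\end{enumerate}

\textbf{Proof:} See Appendix \ref{app:main}.\done

\textbf{Remark 1:} This is \cite[Theorem 1]{source} with two corrections. First, \eqref{eq:M} is printed in \cite{source} with Euclidean norms, although the proof given there needs the norms used above. With Euclidean norms, part (1) is false (Example 1). Second, (f) is not listed in \cite{source}. It holds for both combination rules named there, but if it is simply omitted, parts (3) and (4) are false (Example 2).\done

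\textbf{Remark 2:} Unlike in \cite{source}, parts (3) and (4) do not require (d). Moreover, the proof uses only that the sets are closed, convex and contain $\Omega$. Each node may therefore use its own $\ell_1$ ball, provided that all the balls enter the intersection in (a).\done

The uniform rule $c_{k,l}=1/|\N_k|$ need not be balanced, and part (1) can fail for it (Example 3). The same proof covers this rule too, once a sum is replaced by a maximum.

\textbf{Theorem 2:} Let (a), (b), (c), (f) hold, with matrices $\C_n$ that need not be balanced. Then $\max_k\Vert\h_{k,n}-\hh\Vert_{\G}$ is nonincreasing for $n\geq z_0$, for every $\hh\in\Omega$, and parts (2), (3), (4) of Theorem 1 remain true.

\textbf{Proof:} See Appendix \ref{app:unbalanced}.\done

The last result shows that no generality is lost through our conditions on the network. By an \emph{instance} we mean a choice of the dimension, the data, the initial estimates and the parameters of the algorithm.

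\textbf{Claim 2:} Fix a network and a sequence $(\C_n)$.
\begin{enumerate}[(i)]
\item Monotonicity holds in every instance satisfying (a)--(c) if and only if all $\C_n$ are balanced.
\item For balanced $\C_n$, asymptotic consensus holds in every instance satisfying (a)--(d) if and only if (f) holds.
\item For balanced $\C_n$, strong convergence holds in every instance satisfying (a)--(e) if and only if $\lim_{T\to\infty}\C_{n,T}=\J$ for every $n$.
\end{enumerate}
Hence the four assertions of \cite[Theorem 1]{source}, with $\M_{k,n}$ as in \eqref{eq:M}, are all valid precisely when $(\C_n)$ is balanced and uniformly mixing.

\textbf{Proof:} See Appendix \ref{app:sharp}.\done

\section{Numerical Examples}\label{sec:examples}
The following examples can be checked by hand. Here and in Appendix \ref{app:sharp}, we take $\tilde\epsilon_n=1$, so that each ball contains $\{\h:\Vert\h\Vert_1\leq\rho\}$. We also take $\rho$ so large that the balls do not affect the steps considered. Unless stated otherwise, $\alpha=0$, $q=1$ and $\mu_{k,n}=1$.

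\textbf{Example 1 (the norm in \eqref{eq:M}):} Let $K=1$ and $m=q=2$, with equal weights in each window and $\mu_n=\frac32\M_n$; the node index is omitted. Start from $\h_0=[0,2]^T$. With $\alpha=1/3$, \eqref{eq:rules} gives $\G=\mathrm{diag}(3,3/2)$, which we keep fixed. Let $S_n$ be the line $\{\bm{x}:x_2=(-1)^nx_1\}$, so that $\bm{0}\in\Omega$ and $z_0=0$. The first step gives $\h_1=[1,0]^T$. At time $1$ the two displacements are $[-1/3,\pm2/3]^T$. Formula \eqref{eq:M} gives $\M_1=3$ and $\h_2=-\frac12\h_1$. Euclidean norms give $\M_1=5$ and $\h_2=-\frac32\h_1$, which violates monotonicity.

\textbf{Example 2 (fading links):} Let $K=2$, $m=1$ and $c_{1,2}(n)=c_{2,1}(n)=2^{-n-3}$, and let every hyperslab be $[-1,1]$. Then (a)--(e) hold, $\Vert\C_n\Vert=1$ and $\Vert\C_n-\J\Vert<1$. Starting from $\hu_0=[1,-1]^T$, we obtain
\[
h_{1,n}=-h_{2,n}=\prod_{i=0}^{n-1}(1-2^{-i-2})\geq\tfrac12 ,
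\]
so the nodes do not reach consensus.

\textbf{Example 3 (the uniform rule):} Take the uniform rule on a path with three nodes, with $m=1$ and every hyperslab equal to $[-3,3]$. Then $\hu_0=[2,3,2]^T$ gives $\hu_1=[5/2,7/3,5/2]^T$. The squared distance from $\bm{0}\in\mathfrak{C}$ rises from $17$ to $323/18$.

\section{Conclusions}
The convergence theorem of \cite{source} has been derived from the variational inequality of a projection and the convexity of the squared norm. The argument applies to arbitrary closed convex sets, and to all combination matrices for which the theorem is valid. With monotonicity measured at the worst node, it also applies to unbalanced rules.

\appendices
\section{Basic Concepts of Convex Analysis}\label{app:convex}
In Appendices \ref{app:convex}--\ref{app:unbalanced}, all norms, inner products and projections are those of $\G$, and this symbol is dropped. Limits are unaffected, since all norms on $\R^m$ are equivalent.

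Let $S$ be closed and convex, $\hh\in S$ and $\bm{p}=P_S(\bm{x})$. The function $\tau\mapsto\Vert\bm{p}+\tau(\hh-\bm{p})-\bm{x}\Vert^2$ on $[0,1]$ is smallest at $0$, so $\langle\bm{p}-\bm{x},\hh-\bm{p}\rangle\geq0$. In terms of the displacement $\bm{v}=\bm{p}-\bm{x}$, this reads
\begin{equation}\label{eq:angle}
\langle\bm{v},\hh-\bm{x}\rangle\geq\Vert\bm{v}\Vert^2 .
\end{equation}
For \emph{any} vector $\bm{v}$ that satisfies \eqref{eq:angle}, and any $\lambda\geq0$, expanding the square gives
\begin{equation}\label{eq:square}
\Vert\bm{x}+\lambda\bm{v}-\hh\Vert^2\leq\Vert\bm{x}-\hh\Vert^2-\lambda(2-\lambda)\Vert\bm{v}\Vert^2 .
\end{equation}

\section{Proof of Theorem 1}\label{app:main}
Let $\hh\in\Omega$ and $n\geq z_0$, and put $e_{k,n}:=\Vert\h_{k,n}-\hh\Vert^2$. Write \eqref{eq:update} as
\[
\h_{k,n+1}=\ph_{k,n}+\lambda_{k,n}\bm{s}_{k,n}+\bm{t}_{k,n},
\]
where $\bm{s}_{k,n}:=\M_{k,n}\bm{r}_{k,n}$ and $\bm{t}_{k,n}$ is the displacement caused by the projection onto the ball.

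\subsection{Monotonicity}
\textbf{Lemma 1:} With $D_{k,n}:=\varepsilon_1^2\Vert\bm{s}_{k,n}\Vert^2+\Vert\bm{t}_{k,n}\Vert^2$, we have
\begin{equation}\label{eq:key}
e_{k,n+1}+D_{k,n}\leq\Vert\ph_{k,n}-\hh\Vert^2\leq\sum_l c_{k,l}(n)\,e_{l,n}.
\end{equation}

\textbf{Proof:} Omit the indices $k,n$ and put $a:=\sum_j\omega_j\Vert\bm{r}_j\Vert^2$. Averaging \eqref{eq:angle} over the hyperslabs gives $\langle\bm{r},\hh-\ph\rangle\geq a$. In particular $\bm{r}=\bm{0}$ forces $a=0$, so $a=\M\Vert\bm{r}\Vert^2$ in both cases of \eqref{eq:M}. Also $\M\geq1$, by convexity of $\Vert\cdot\Vert^2$. Hence
\begin{equation}\label{eq:s}
\langle\bm{s},\hh-\ph\rangle\geq\M a=\Vert\bm{s}\Vert^2\geq\sum_j\omega_j\Vert\bm{r}_j\Vert^2 .
\end{equation}
Thus \eqref{eq:square} applies to $\bm{s}$ at the point $\ph$. It also applies, with factor $1$, to the displacement $\bm{t}$ at the point $\ph+\lambda\bm{s}$. Since $\lambda(2-\lambda)\geq\varepsilon_1^2$,
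\[
e_{k,n+1}+\Vert\bm{t}\Vert^2\leq\Vert\ph+\lambda\bm{s}-\hh\Vert^2\leq\Vert\ph-\hh\Vert^2-\varepsilon_1^2\Vert\bm{s}\Vert^2 .
\]
This is the first inequality in \eqref{eq:key}. The second is convexity of $\Vert\cdot\Vert^2$.\done

Put $E_n:=\sum_k e_{k,n}$ and sum \eqref{eq:key} over $k$. The columns of $\C_n$ sum to one, so
\[
E_{n+1}+\sum_k D_{k,n}\leq E_n ,
\]
which proves (1). It follows that the estimates are bounded, that $E_n$ converges and that $D_{k,n}\to0$. Consequently,
\begin{equation}\label{eq:vanish}
\bm{s}_{k,n}\to\bm{0}\qquad\text{and}\qquad\h_{k,n+1}-\ph_{k,n}\to\bm{0}.
\end{equation}

\subsection{Asymptotic Optimality}
For $j\in\Jn$, the point $\ph_{k,n}+\bm{r}_{k,n,j}$ lies in $S_{k,j}$. By \eqref{eq:s} and (d), its distance from $\h_{k,n+1}$ is at most
\[
\Vert\h_{k,n+1}-\ph_{k,n}\Vert+\tilde\omega_k^{-1/2}\Vert\bm{s}_{k,n}\Vert .
\]
This bound does not depend on $j$, and it tends to zero by \eqref{eq:vanish}.

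\subsection{Asymptotic Consensus}
Let $\Delta_n:=\max_{k,l}\Vert\h_{k,n}-\h_{l,n}\Vert$, the diameter of the convex hull of the estimates at time $n$. Using \eqref{eq:vanish} $T$ times, and then (f), we get
\[
\h_{k,n+T}=\sum_l[\C_{n,T}]_{k,l}\,\h_{l,n}+o(1)=\gamma\h_{1,n}+(1-\gamma)\bm{x}_{k,n}+o(1),
\]
with $\bm{x}_{k,n}$ in that convex hull. The term $\gamma\h_{1,n}$ is common to all nodes, so $\Delta_{n+T}\leq(1-\gamma)\Delta_n+o(1)$. The finite number $\Delta:=\limsup_n\Delta_n$ therefore satisfies $\Delta\leq(1-\gamma)\Delta$, and so it is zero.

\subsection{Strong Convergence}
The sequence $(\hu_n)$ is bounded, and by (3) its cluster points lie in $\mathcal{O}$. Let $[\bm{x}^T,\ldots,\bm{x}^T]^T$ and $[\bm{y}^T,\ldots,\bm{y}^T]^T$ be two of them. For every $\hh\in\Omega$ the sequence $E_n$ converges, so $\Vert\bm{x}-\hh\Vert=\Vert\bm{y}-\hh\Vert$. If $\bm{x}\neq\bm{y}$, this confines $\Omega$ to a hyperplane, contrary to (e). Hence there is only one cluster point, and $\hu_n$ converges to it.\done

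\section{Proof of Theorem 2}\label{app:unbalanced}
Relation \eqref{eq:key} is a recurrent averaging inequality in the sense of \cite{rai}, and as in that work we consider $R_n:=\max_k e_{k,n}$. By \eqref{eq:key}, $e_{l,n+1}\leq R_n-D_{l,n}$, so $R_n$ is nonincreasing and converges. For large $n$, $T$ further applications of \eqref{eq:key} and assumption (f) give
\[
R_{n+1+T}\leq\max_k\sum_l[\C_{n+1,T}]_{k,l}\,(R_n-D_{l,n})\leq R_n-\gamma\sum_l D_{l,n}.
\]
Thus $D_{l,n}\to0$, and \eqref{eq:vanish} holds. The rest of Appendix \ref{app:main} applies with $R_n$ in place of $E_n$.\done

\section{Proof of Claim 2}\label{app:sharp}
Sufficiency in (i) and (ii) is contained in Theorem 1.

We shall use the following instance twice. Fix $N\geq0$ and $\bm{x}\in\R^K$. Take $m=1$ and $\epsilon_k=1$, so that every compact interval of positive length is a hyperslab. If $N=0$, start from $\bm{x}$. Otherwise, let $S_{k,N-1}$ be an interval whose point nearest to $\phi_{k,N-1}$ is $x_k$. Let all the other hyperslabs be $[-\rho,\rho]$. Then (a)--(e) hold with $z_0=N$ and $0\in\Omega$, and
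\begin{equation}\label{eq:free}
\hu_N=\bm{x},\qquad\hu_{N+T}=\C_{N,T}\,\bm{x}\quad(T\geq1).
\end{equation}

\subsection{Monotonicity}
If $\C_N$ is not balanced, some column $l$ has sum greater than one. Let $\bm{x}$ be $\bm{1}$ with $\tau$ added to its $l$th entry. For small $\tau>0$,
\[
\Vert\C_N\bm{x}\Vert^2-\Vert\bm{x}\Vert^2=2\tau\Big(\sum_k c_{k,l}(N)-1\Big)+O(\tau^2)>0 .
\]
So $\Vert\C_N\Vert>1$, and monotonicity fails in \eqref{eq:free}. Conversely, a balanced matrix has norm one, by convexity of the square.

\subsection{Asymptotic Consensus}
Suppose that the matrices are balanced and that (f) fails. We use long periods of weak mixing to turn the estimates slowly apart along a circle, and then back together.

By Claim 1(ii), $\limsup_n\Vert\C_{n,T}-\J\Vert\geq1$ for every $T$. Also $(\C_{n,T}-\J)\bm{1}=\bm{0}$. Put $L_i:=2^{i+3}$ for $i\geq1$. We can then choose disjoint windows $[N_i,N_i+2L_i]$ and unit vectors $\bm{a}_{N_i}\perp\bm{1}$ such that
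\[
\Vert\C_{N_i,2L_i}\,\bm{a}_{N_i}\Vert^2\geq1-1/L_i .
\]
Within the $i$th window, define
\[
\bm{a}_{n+1}:=\C_n\bm{a}_n,\qquad\sigma_n:=1-|n-N_i-L_i|/L_i,\qquad\bm{\theta}_n:=\sigma_n\bm{a}_n .
\]
There $\bm{a}_n\perp\bm{1}$ and $\Vert\bm{a}_n\Vert$ is nonincreasing. Outside the windows put $\bm{\theta}_n:=\bm{0}$. Let $Q_n:=\sum_{k,l}c_{k,l}(n)(\theta_{l,n}-\theta_{k,n+1})^2$. For $N_i\leq n<N_i+2L_i$, expanding the square gives
\[
Q_n=\sigma_n^2\big(\Vert\bm{a}_n\Vert^2-\Vert\bm{a}_{n+1}\Vert^2\big)+(\sigma_n-\sigma_{n+1})^2\Vert\bm{a}_{n+1}\Vert^2 ,
\]
and $Q_n=0$ for all other $n$. Hence $\sum_nQ_n\leq\sum_i(1/L_i+2/L_i)=3/8$.

Now take $m=2$, $\epsilon_k=0$ and $\h_{k,0}=[1,0]^T$. Let $S_{k,n}$ be the line through the origin at angle $\theta_{k,n+1}$. Assumptions (a)--(d) hold, and $\h_{k,n}=\beta_{k,n}[\cos\theta_{k,n},\sin\theta_{k,n}]^T$, where
\[
\beta_{k,0}=1,\qquad\beta_{k,n+1}=\sum_l c_{k,l}(n)\,\beta_{l,n}\cos(\theta_{l,n}-\theta_{k,n+1}).
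\]
By induction, $|\beta_{k,n}|\leq1$. Since $\beta\cos x\geq\beta-x^2/2$ for $|\beta|\leq1$, the sum $\sum_k\beta_{k,n}$ falls by at most $Q_n/2$ at step $n$. It thus stays at least $K-3/16$, and every $\beta_{k,n}$ is at least $13/16$.

At the middle of each window, the entries of $\bm{\theta}_n=\bm{a}_n$ sum to zero and $\frac12\leq\Vert\bm{\theta}_n\Vert^2\leq1$. So two of the angles differ by an amount between $(2K)^{-1/2}$ and $2$. The distance between the two corresponding estimates has a positive lower bound that does not depend on the window. Hence consensus fails.

\subsection{Strong Convergence}
If $\C_{N,T}\not\to\J$ for some $N$, choose $\bm{x}$ with $\C_{N,T}\,\bm{x}\not\to\J\bm{x}$. Balanced matrices preserve the mean, so the sequence \eqref{eq:free} has no limit in $\mathcal{O}$.

For the converse we adapt a standard argument for Fej\'er monotone sequences \cite[Ch.~5]{bc}, in the notation and the metric of Appendix \ref{app:main}. Let $\Omega$ contain the closed ball with centre $\hh$ and radius $\delta>0$. By \eqref{eq:key}, $\Vert\h_{k,n+1}-\bm{y}\Vert\leq\Vert\ph_{k,n}-\bm{y}\Vert$ for every $\bm{y}$ in this ball. Choose $\bm{y}-\hh$ of length $\delta$ in the direction of $\ph_{k,n}-\h_{k,n+1}$. Expanding the squares and summing over $k$ gives
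\[
2\delta\sum_k\Vert\h_{k,n+1}-\ph_{k,n}\Vert\leq E_n-E_{n+1}.
\]
Averaging does not increase the largest norm in a family of vectors. So, with $E_\infty:=\lim_nE_n$,
\[
\Big\Vert\h_{k,n+T}-\sum_l[\C_{n,T}]_{k,l}\,\h_{l,n}\Big\Vert\leq\frac{E_n-E_\infty}{2\delta}\qquad\text{for all }T\geq1 .
\]
Letting $T\to\infty$ places every cluster point of every node within this distance of $\frac1K\sum_l\h_{l,n}$. Letting $n\to\infty$ shows that all these cluster points coincide. Since the estimates are bounded, $\hu_n$ converges to a point of $\mathcal{O}$.\done

\end{document}
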